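# Fast Approximate Energy Minimization without the Cost Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stereo and motion are commonly computed by minimizing an energy that charges each pixel for the mismatch at its disparity, and charges neighboring pixels for disagreeing. The known constant-factor algorithms, including the expansion algorithm of Boykov, Veksler and Zabih, evaluate every disparity at every pixel. For images with $n$ pixels and unrestricted motion, this *cost volume* has order $n^2$ entries. We show that it can be avoided. For every $\delta>0$ we find a labeling within a constant factor of the global minimum in time $O(n^{1+\delta})$, however many disparities are allowed. The result holds for every pair of images, and for the Potts model and the usual truncated penalties. The algorithm uses minimum cost flows to hash image regions whose shapes are unknown. This gives each pixel a short list of disparities, to which we apply expansion moves.

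**Index Terms** — Energy minimization, stereo, motion, Potts model, minimum cut, minimum cost flow, locality-sensitive hashing.

## 1 Energy minimization for visual correspondence

In visual correspondence we are given two images $I$ and $I'$, and must decide where each pixel of the first appears in the second. The displacement is usually coherent within an object and jumps at its outline. Let $\mathcal P$ be an $N\times N$ grid with $n=N^2$ pixels, and let $\mathcal N$ be its set of horizontally or vertically adjacent pairs. The label set $\mathcal L$ is any rectangle of integer vectors in $[-N,N]^2$; for stereo it is a single row. Following [6], we seek a labeling $f:\mathcal P\to\mathcal L$ that minimizes

$$E(f)=\sum_{\{p,q\}\in\mathcal N}V_{p,q}(f_p,f_q)+\sum_{p\in\mathcal P}\rho(I_p,I'_{p+f_p}).\tag{1}$$

The data penalty is $\rho(i,i')=\min(|i-i'|,\tau)$ or its square, where $0<\tau\le\infty$. Intensities may be vectors of fixed dimension, in which case $|\cdot|$ is the $\ell_1$ norm. The interaction penalty satisfies

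$$V_{p,q}(\alpha,\alpha)=0,\qquad 0<\lambda\le V_{p,q}(\alpha,\beta)\le c\lambda\quad(\alpha\ne\beta).\tag{2}$$

This includes all the interaction penalties used for stereo and motion in [6], with $c\le 8$. Intensities, $\lambda$ and any finite $\tau$ are integers bounded by a polynomial in $n$. We count real arithmetic and random draws at unit cost.

The images take $O(n)$ space. Yet one cycle of expansion moves reads $n|\mathcal L|$ data penalties, which can be of order $n^{3/2}$ for stereo and $n^2$ for motion. Our main result removes the dependence on the number of labels.

**Theorem 1.1** *For every $\delta>0$ there are a constant $C_\delta$ and a randomized algorithm that runs in time $O(n^{1+\delta})$ and, with high probability, returns a labeling $\hat f$ with*
$$E(\hat f)\le C_\delta\, c\,\min_f E(f).$$

Nothing is assumed about texture, noise, or the number and shapes of the objects. The constant $C_\delta$ is very large, so the theorem does not match the factor $2c$ that is available when the whole cost volume is read.

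Section 2 discusses earlier work, and Section 3 presents the algorithm and its tools. Section 4 shows how to compare large image blocks quickly. Sections 5 and 6 find labels for two kinds of regions. Section 7 proves Theorem 1.1, using a geometric lemma proved in the appendix.

## 2 Related work

Boykov, Veksler and Zabih [6] obtain the factor $2c$ with expansion moves. Kleinberg and Tardos [16] obtain the factor 2 for the Potts model by linear programming. Later work bounds the number of moves, treats other penalties, and describes the local minima [12, 18, 19]. With almost-linear maximum flow [8], this line of work gives a constant factor in time $(n|\mathcal L|)^{1+o(1)}$. It treats the data term as an arbitrary table, which must then be read.

Some motion algorithms accept this cost [9]. Others prune disparities [24], determine labels bit by bit [20], or propagate matches found by sampling or hashing [4, 17]. These faster methods have no worst-case bound on the energy. To our knowledge, no constant factor for (1) was known in time $O(n^{2-\eta})$ for any $\eta>0$.

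The closest analogue is the constant-factor approximation of edit distance in time $n^{1+\delta}$ [1]. From Andoni and Onak [2] we take the plan of rebuilding a distance on all windows at each of a few scales. Our search is a form of locality-sensitive hashing [14] that depends on the data [3], and the use of hashing to build a spanner comes from [13]. Lemma 3.2 is a sensitivity bound of the kind studied in [11], and we sample with exponential clocks as in [7]. The stopping-time arguments are standard in harmonic analysis [10], and the appendix rests on a theorem of Jones [15].

The new difficulty in two dimensions is that we do not know the shape to be matched. Cutting an object into squares can multiply its boundary length by $\log n$, while a hash of a larger window sees pixels outside the object. Our main contribution is a pair of flow networks that resolve this. Given a trial label, each network either certifies that the label makes substantial progress on the object, or selects a mismatch that very probably lies inside the object.

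## 3 Overview of our algorithm

By (2), the Potts energy with weight $\lambda$ lies between $E/c$ and $E$. As in [6, Section 6.2], it suffices to approximate this energy, so from now on $V_{p,q}(\alpha,\beta)=\lambda$ for $\alpha\neq\beta$. We take $N$ to be a power of two until the end of Section 7.

### 3.1 Levels and lists

Fix a small $\gamma>0$. Constants hidden by $O(\cdot)$ may depend on $\gamma$, except in exponents, where they are absolute. "With high probability" means with failure probability below every fixed inverse polynomial in $n$.

Let $t$ be a power of two with $n^\gamma\le t<2n^\gamma$. Put $\sigma_0=1$ and $\sigma_{l+1}=\min(N,t\sigma_l)$, stopping at $\sigma_L=N$. Then $L=O(1)$. Write $t_l=\sigma_{l+1}/\sigma_l$.

Extend both images by zero. A *block* of level $l$ is the content of either image in a $\sigma_l\times\sigma_l$ square, at any position within distance $O(N)$ of $\mathcal P$. There are $O(n)$ blocks per level. A *cell* is a square of the aligned grid of spacing $\sigma_l$.

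We write $|Q|$ for the side of a square $Q$. For blocks $a,b$ of level $l$ define

$$e_l(a,b)=\frac1{\sigma_l}\min_{\mathcal C}\Big(\sum_{Q\in\mathcal C}|Q|+\frac1\lambda\sum_{p\notin\bigcup\mathcal C}\rho(a_p,b_p)\Big),\tag{3}$$

where $\mathcal C$ ranges over families of disjoint dyadic subsquares of the block. Thus we may excuse a square from matching by paying for its side. Note that $e_l\le1$.

> 1. For each level, build a fast approximation to $e_l$ (Section 4).
> 2. At each pixel, list a label whose data penalty is within a constant factor of the smallest.
> 3. At all pixels, list the label that minimizes the approximation to $e_L$.
> 4. For each level $l<L$, run the searches of Sections 5 and 6, and list the labels they meet.
> 5. Run expansion moves restricted to the lists.

Figure 1: The algorithm.

### 3.2 Witnesses and pivot trees

A *witness* on a set of objects is a random symmetric function $w$ on pairs, with a special value $\bot$. We require that $w(x,x)=\bot$, and that $w(x,y)=w(y,z)=w(x,z)$ only if this common value is $\bot$. An example is a yes-or-no test on which the two objects differ, since one test cannot separate all three pairs.

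A *pivot tree* on a set $\mathcal A$ of $O(n)$ objects has $\mathcal A$ at its root. At each node we choose a uniformly random member $m$, called the *pivot*. Members $x$ with $w(x,m)=\bot$ are dropped, and the others are divided among children according to $w(x,m)$. We use a fresh sample of $w$ at each depth, and stop at depth $D=\lceil4\log_3n\rceil$. Any object $a$ determines a path from the root by following the values $w(a,m)$. A *forest* consists of $\lceil n^\gamma\log^2n\rceil$ independent trees.

Fix $\theta=\theta(\gamma)\in(0,1)$ so that $(1-\theta)^D\ge2n^{-\gamma}$ for large $n$.

**Lemma 3.1** *Let $a$ be an object, $x\in\mathcal A$ and $G\subseteq\mathcal A$. Suppose that*
$$\Pr[\,w(a,m)=w(x,m)\ne\bot\,]\ge1-\theta\qquad\text{for all }m\in\mathcal A\setminus G.$$
*Then with high probability, in some tree the path of $a$ reaches a node that contains $x$ and has its pivot in $G$.*

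PROOF: Fix $w$ and draw $y,y',m$ independently from a node. Consider the event $w(y,m)=w(y',m)\ne\bot$ and its two cyclic rotations. Any two of these would give all three pairs the same value other than $\bot$. The events are therefore disjoint, and each has probability at most $1/3$.

It follows that the expected sum of squared node sizes falls by a factor of 3 at each depth. Hence a nonempty node of depth $D$ exists with probability $O(n^{-2})$.

With probability at least $(1-\theta)^D$, the objects $a$ and $x$ stay together until they meet a pivot in $G$ or reach depth $D$. So each tree succeeds with probability at least $n^{-\gamma}$. ∎

### 3.3 Flows

A *window* is a finite set of cells. A *network* on a window is an acyclic graph with a source, a sink, capacities and integer costs. The arcs entering the sink correspond to the cells $u$ and have variable capacities $X_u$. All other data are fixed.

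We take a flow of minimum cost, with no constraint on its value. To break ties, add $2^{-i-1}$ to the cost of the $i$th arc. This preserves the sign of every simple cycle of nonzero cost, and leaves no such cycle with cost zero. Let $z(X)$ be the vector of flows on the cell arcs. It can be computed in strongly polynomial time [23]. We write $|z|$ for its sum, $z(S)$ for its sum over $S$, and $\wedge,\vee$ for coordinatewise minimum and maximum.

**Lemma 3.2** *If $z=z(X)$ and $z'=z(X')$, then*
$$\|z-z'\|_1\le2\sum_u(z_u-X'_u)_++2\sum_u(z'_u-X_u)_+.$$

PROOF: Add a return arc from the sink to the source. Decompose the second flow minus the first into weighted simple cycles that agree in sign with this difference on every arc.

If a small multiple of some cycle could be both added to the first flow and subtracted from the second, one of the flows would improve. So each cycle increases a cell arc with $z_u=X_u<z'_u$, or decreases one with $z'_u=X'_u<z_u$. The total weight of the cycles is therefore at most $\sum_u(z'_u-X_u)_++\sum_u(z_u-X'_u)_+$. A simple cycle contains at most two cell arcs. ∎

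Section 4 establishes the following at every level.

**Property 3.3** *There are a constant $K\geq1$, a function $d$ on pairs of level $l$ blocks, and a witness $w$ on these blocks, each evaluated in time $n^{O(\gamma)}$, such that*

*(a) $\sqrt d$ is a pseudometric and $e_l\le d\le\min(1,Ke_l)$;*

*(b) if $d(a,m)>0$, then $w(a,m)\ne\bot$ and $\Pr[w(a,m)\ne w(x,m)]\le K\sqrt{d(a,x)/d(a,m)}$.*

A network lifts $w$ to windows. Let $a$ and $m$ assign a block to each cell of the window. Put $X_u=d(a_u,m_u)$ and $z=z(X)$. If $z=0$, set $W(a,m)=\bot$. Otherwise choose the cell $u$ that minimizes $\omega_u/z_u$, and set
$$W(a,m)=(u,\,w(a_u,m_u)).$$
Here the $\omega_u$ are standard exponential variables, independent of each other and of $w$, and shared by all pairs. Since $w$ is a witness, so is $W$.

**Lemma 3.4** *Let $X_u=d(a_u,m_u)$, $X'_u=d(x_u,m_u)$ and $\kappa_u=d(a_u,x_u)$. Let $z=z(X)\neq0$ and $z'=z(X')$. Then*
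$$\Pr[W(a,m)\ne W(x,m)]\le(K+8)\sqrt{\frac{|z\wedge\kappa|+|z'\wedge\kappa|}{|z|}}.$$

PROOF: Put $b=|z\wedge\kappa|+|z'\wedge\kappa|$. Since $\sqrt{X'_u}\ge\sqrt{z_u}-\sqrt{\kappa_u}$, we have
$$(z_u-X'_u)_+\le2\sqrt{z_u\min(z_u,\kappa_u)}.$$
The symmetric bound holds for $z'$. Lemma 3.2 and Cauchy–Schwarz give $\|z-z'\|_1\le8\sqrt{b\,|z\vee z'|}$.

If $z_u,z'_u>0$, both pairs choose $u$ with probability
$$\Big(\sum_v\max(z_v/z_u,\;z'_v/z'_u)\Big)^{-1}\ge\frac{\min(z_u,z'_u)}{|z\vee z'|}.$$
So their choices differ with probability at most $\|z-z'\|_1/|z\vee z'|\le8\sqrt{b/|z|}$.

The first pair chooses $u$ with probability $z_u/|z|$. By Property 3.3(b) and $z_u\le X_u$, the two values of $w$ differ at its chosen cell with probability at most
$$\frac K{|z|}\sum_u\sqrt{z_u\min(z_u,\kappa_u)}\le K\sqrt{b/|z|}.\qquad∎$$

## 4 Finding distances between blocks

We use Matoušek's embedding [21, Section 15.7]. For a pseudometric on $O(n)$ points and a fixed integer $j$, one can sample $O(n^{1/j}\log^2 n)$ subsets such that the distances to these subsets give an embedding into $\ell_\infty$ of distortion at most $2j-1$, with high probability. For a graph metric, each coordinate takes one shortest path computation.

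**Theorem 4.1** *With high probability, Property 3.3 can be established at all levels in time $n^{1+O(\gamma)}$.*

PROOF: At level 0 take $d=e_0=\min(1,\rho/\lambda)$. Sort the intensity values that occur in each channel. Give each gap between consecutive values an exponential clock whose rate is its length. Let $w(a,m)$ be the earliest gap separating $a$ from $m$, or $\bot$ if there is none. Range-minimum tables evaluate $w$ quickly after $O(n\log n)$ work per sample.

The gaps that separate exactly one of $a,x$ from $m$ are those that separate $a$ from $x$. Hence
$$\Pr[w(a,m)\ne w(x,m)]\le|a-x|/|a-m|.\tag{4}$$
This gives Property 3.3 with $K=1$.

Suppose the property holds at level $l$. Regard a block of level $l+1$ as a $t_l\times t_l$ array of cells. Use the quadtree as a network, with capacity $|R|$ on the arc entering a dyadic square $R$, sides being measured in cells. The arc from the source to the root has cost $-1$ and all others have cost zero. By max-flow min-cut,
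$$r(X):=|z(X)|=\min_{\mathcal C}\Big(\sum_{R\in\mathcal C}|R|+\sum_{u\notin\bigcup\mathcal C}X_u\Big).$$
Let $g(a,b)=r(X)/t_l$, where $X_u=d(a_u,b_u)$. Using $e_l$ in place of $d$ here would give exactly $e_{l+1}$. Thus $e_{l+1}\le g\le\min(1,Ke_{l+1})$.

The function $r$ is monotone and subadditive, and $r(sX)\le s\,r(X)$ for $s\ge1$. Apply it to the inequality $(\sqrt X+\sqrt Y)^2\le X/s+Y/(1-s)$ and optimize over $0<s<1$. This shows that $\sqrt g$ is a pseudometric.

Let $W$ be the witness of this network. In Lemma 3.4, both $z\wedge\kappa$ and $z'\wedge\kappa$ are feasible for the capacities $\kappa$. Therefore
$$\Pr[W(a,m)\ne W(x,m)]\le(K+8)\sqrt{2g(a,x)/g(a,m)}.\tag{5}$$

We cannot use $g$ itself as the next distance, because evaluation times would multiply across levels. Instead, build a forest on all blocks of level $l+1$. Join each block to every pivot on its paths, by an edge of length $\sqrt g$. For a pair $a,x$, apply Lemma 3.1 with
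$$G=\{m: g(a,m)\le2(K+8)^2\theta^{-2}g(a,x)\}.$$
It gives a common neighbor at distance $O(\sqrt{g(a,x)})$ from both. So the graph metric is within a constant factor of $\sqrt g$.

Embed this metric with $j=\lceil1/\gamma\rceil$, scaling so that no distance contracts. Let the new $d$ be the squared embedded distance, truncated at 1. It is evaluated directly from stored coordinates, and $g\le d\le O(g)$. By (5), Property 3.3 holds for $d$ and $W$ with a larger constant.

Evaluating $W$ takes $t_l^2$ distances, one flow computation, and just one evaluation of the preceding witness. The time bounds follow. ∎

## 5 Finding labels for a square with holes

Fix a level $l<L$ and measure lengths in cells. A *frame* is a basis of the cell lattice $\mathbb Z^2$. We use a fixed finite set of frames, chosen in the appendix. In this section and the next, rows, columns and dyadic squares refer to one frame. Perimeters in different frames agree up to an absolute constant.

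A *search* with a given window and network works as follows. The query $a$ is the content of $I$ in the window. The objects are the contents of $I'$ in the translates of the window by labels in $\mathcal L$. We follow $a$ through pivot forests for $W$, and list the label of every pivot met at every pixel of the window.

The forests are shared by all translates of a window. The admissible positions in $I'$ form a rectangle, which is a union of $O(\log^2n)$ products of dyadic intervals. We build one forest for each such product. Each position occurs in $O(\log^2n)$ forests.

Let $d_u(\beta)$ be the value of $d$ between $I$ on the cell $u$ and $I'$ on $u+\beta$. A *piece* is a set $S$ of cells with a label $\beta$ that is listed at all their pixels. Its *cost* is
$$\operatorname{perimeter}(S)+\sum_{u\in S}d_u(\beta).$$
We will cover regions by pieces of small total cost. The pieces may overlap.

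For the analysis, fix a label $\alpha$ and a family of disjoint dyadic squares called *holes*. These are unknown to the algorithm and independent of the search forests. Cells outside the holes are *free*. Put $\kappa_u=d_u(\alpha)$ and
$$y(S)=\sum_{\text{holes }H\subseteq S}|H|+\sum_{\text{free }u\in S}(\kappa_u+t^{-2}).$$
The appendix fixes a constant $\Lambda\geq 1$ that depends only on $K$. Set
$$\varepsilon=\frac{\theta^2}{12(K+8)^2},\qquad A=\frac{4\Lambda}{\varepsilon}.$$

We search every dyadic square $Q$ of side at most $t_l$ that meets the image, once for each power of two $F\in[t^{-2},2\Lambda t/\varepsilon]$. The network has a node for each dyadic $R\subseteq Q$, and an extra node that serves as the parent of $Q$.

| arc | capacity | cost |
|---|---|---|
| source to parent of $Q$ | $F$ | $-2-\log_2\lvert Q\rvert$ |
| parent of $R$ to $R$, first arc | $\lvert R\rvert$ | 0 |
| parent of $R$ to $R$, second arc | $(A-1)\lvert R\rvert$ | 1 |
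| cell $u$ to sink | $X_u$ | 0 |

Call $Q$ *light* if $y(R)\le\Lambda|R|$ for every dyadic $R\subseteq Q$. Suppose $Q$ is light and not contained in a hole. Write $y=y(Q)$ and choose $F$ with $y/\varepsilon\le F<2y/\varepsilon$.

We say that $X$ *makes progress* if there is a family $\mathcal C$ of disjoint dyadic subsquares, none contained in a hole, such that
$$\sum_{R\in\mathcal C}|R|\le F,\qquad \sum_{\text{free }u\in Q\setminus\bigcup\mathcal C}X_u\le F,\qquad\sum_{R\in\mathcal C}y(R)\le\Big(1-\frac1A\Big)y.\tag{6}$$

**Lemma 5.1** *If $X$ does not make progress, then $z=z(X)$ satisfies $|z|=F$ and $|z\wedge\kappa|\le3\varepsilon F$.*

PROOF: Suppose $|z|<F$. Every source–sink path has negative cost. So each cell either has $z_u=X_u$ or lies in a square with $z(R)=A|R|$. The maximal such squares have total side at most $F/A$, and thus total $y$ at most $\Lambda F/A<y/2$. After discarding those contained in holes, we obtain (6). Hence $|z|=F$.

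Now $z$ minimizes $\sum_R(z(R)-|R|)_+$ subject to $|z|=F$, $0\le z\le X$ and $z(R)\le A|R|$. Linear programming duality gives prices $\pi_R\ge0$ and a number $\xi$ such that, with $\Pi_u=\sum_{R\ni u}\pi_R$,
$$\begin{aligned}\pi_R>0&\Rightarrow z(R)\ge|R|,&\qquad z(R)>|R|&\Rightarrow\pi_R\ge1,\\ \Pi_u<\xi&\Rightarrow z_u=X_u,&z_u>0&\Rightarrow\Pi_u\le\xi.\end{aligned}$$
If $\xi\le0$, then $z(R)\le|R|$ for every $R$, so the holes absorb at most $y$.

If $\xi>0$, let $\mathcal C_0$ consist of the squares at which the sum of prices from the root first reaches $\xi$. They have positive prices, so their total side is at most $F$. Every cell outside them has $z_u=X_u$.

A hole $H$ strictly inside a member of $\mathcal C_0$ has $z(H)\le|H|$, since otherwise some cell with positive flow would have $\Pi_u\ge\xi+1$. The other holes have total side less than $y/A$. If they did not, the members of $\mathcal C_0$ that are not contained in holes would satisfy (6). Each of these other holes absorbs at most $A|H|$.

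In either case the holes absorb at most $2y$. The free cells contribute at most $y$ to $|z\wedge\kappa|$. ∎

**Theorem 5.2** *With high probability, the free cells of a light square $Q$ in the image, with $|Q|\le t_l$, can be covered at cost $O(|Q|)$.*

PROOF: If $Q$ lies in a hole there is nothing to cover. Otherwise let $x$ be the object for the label $\alpha$. Call a pivot good if one of its vectors $X,X'$ from Lemma 3.4 makes progress. For any other pivot, Lemmas 5.1 and 3.4 bound the probability of disagreement by $(K+8)\sqrt{6\varepsilon}\le\theta$. By Lemma 3.1, the search lists a good label $\beta$.

Take its family $\mathcal C$, and give $\beta$ to the free cells of $Q$ outside $\mathcal C$. This piece has perimeter $O(|Q|+F+y)$. Since $X\le2X'+2\kappa$, its sum of $d_u(\beta)$ is at most $2F+2y$, whichever vector made progress.

Repeat in the members of $\mathcal C$, which are proper subsquares by (6). Their total side is $O(y)$, and the total value of $y$ falls by the factor $1-1/A$ in each generation. The whole cost is $O(|Q|+y)=O(|Q|)$.

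The set of good pivots for a square does not depend on how the recursion reaches it. A union bound over all subsquares therefore suffices. ∎

## 6 Finding labels for a tower

We now treat regions bounded by the graph of an unknown Lipschitz function. The appendix fixes an absolute integer $M_1$. Put $B=2M_1+2$.

Let $J$ be a dyadic interval of columns, and let $\varphi:J\to\mathbb Z$ be $M_1$-Lipschitz. For dyadic $J'\subseteq J$, let $h(J')$ be the largest multiple of $|J'|$ not exceeding $\min_{J'}\varphi$. If $J'$ has parent $J''$, its *slab* is $J'\times[h(J''),h(J'))$. This is a stack of at most $B$ dyadic squares of side $|J'|$, which we call *bricks*. The slab of $J$ itself is any stack of at most $B$ bricks ending at height $h(J)$. Its lower edge is the *base*.

A *tower* of width $|J|$ is the union of the slabs over a tree of dyadic intervals that is rooted at $J$ and closed under taking parents. The part belonging to $J'$ and its descendants is the *subtower* at $J'$.

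A tower has perimeter $O(|J|)$. To see this, partition $J$ into the maximal dyadic intervals outside the tree and the unit intervals in the tree. On each part $J'$ the height is constant and within $O(|J'|)$ of $\varphi$. So the total variation of the height is $O(|J|)$.

We search every window $J\times[j_0,j_0+2B|J|)$ that meets the image, where $|J|\le t_l$ and $j_0$ is a multiple of $|J|$. The network has a node for each column, and for each dyadic square $R$ in the window. Let $s(R)$ be $B|R|$ plus the height of the upper side of $R$ above $j_0$.

| arc | capacity | cost |
|---|---|---|
| source to column $i$ | 1 | 0 |
| column $i$ to each $R$ meeting it | $\infty$ | $s(R)-4B\lvert J\rvert$ |
| square to its child $R$ | $\lvert R\rvert$ | 0 |
| cell $u$ to sink | $X_u$ | 0 |

The costs in the second row are negative. Informally, each column sends its flow to the lowest mismatches available.

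Let $T$ be a tower over $J$ with base $j_0$, and let $\psi(i)$ be its height above the base in column $i$. A square $R$ meeting column $i$ is *safe for $i$* if $s(R)\le\psi(i)$. The slabs narrower than $R$ contribute less than $B|R|$ to $\psi(i)$. Hence every safe square lies in $T$.

Given $X$, call column $i$ *stopped* if it sends a full unit of flow to squares that are safe for it, and *open* otherwise.

**Lemma 6.1** *Let $U$ be the union of the squares that are safe for open columns. There is a family $\mathcal C$ of disjoint dyadic squares in $U$ with*
$$\sum_{R\in\mathcal C}|R|\le|J|,\qquad\sum_{u\in U\setminus\bigcup\mathcal C}X_u\le|J|.$$

PROOF: Let $R$ be safe for an open column $i$, and suppose there is a path of unsaturated arcs from $R$ to the sink. Then $i$ could send unused supply along it, or divert flow to it from an unsafe square. Either change would lower the cost.

So each cell of $U$ has $z_u=X_u$, or lies in a square $R'\subseteq U$ whose arc from its parent is saturated. Take the maximal such squares. Each absorbs at least its side, and the total flow is at most $|J|$. ∎

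**Theorem 6.2** *Let $T$ be a tower in the image, of width $|J|\le t_l$. Suppose that each hole lies in a brick, that every dyadic square in $T$ is light, and that $y(T)\le\Lambda|J|$. With high probability, the free cells of $T$ can be covered at cost $O(|J|)$.*

PROOF: First assume that
$$y(T')\le\varepsilon\cdot\operatorname{width}(T')\quad\text{for every subtower }T'.\tag{7}$$
A tower of width 1 is handled by Theorem 5.2, so let $|J|\ge2$.

Call a pivot good if $X$ or $X'$ has at least $\varepsilon|J|$ open columns. For any other pivot, $|z|\ge|J|/2$, and at most $\varepsilon|J|$ flow is absorbed outside $T$. A hole $H$ absorbs at most $2|H|$, namely $|H|$ from its parent and $|H|$ from its columns. Thus
$$|z\wedge\kappa|\le\varepsilon|J|+2y(T)\le3\varepsilon|J|,$$
and likewise for $z'$. Lemma 3.4 bounds the probability of disagreement by $(K+8)\sqrt{12\varepsilon}=\theta$. By Lemma 3.1, the search lists a good label $\beta$.

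Consider the vector that has many open columns. Partition $J$ into the single open columns and the maximal dyadic intervals of stopped columns. For each part $J'$, remove from $T$ the subtower at $J'$, which may be empty. Then remove the top $2B$ squares of side $|J'|$ from what remains over $J'$, or all of them if there are fewer.

The parent of $J'$ contains an open column. Everything left over $J'$ lies in squares of side $2|J'|$ that are safe for this column. So the remaining region lies in $U$.

Finally remove the family $\mathcal C$ of Lemma 6.1 and the holes, and give $\beta$ to what remains. This piece is a tower minus squares of total side $O(|J|)$, so its perimeter is $O(|J|)$. By Lemma 6.1 and $X\le2X'+2\kappa$, its whole cost is $O(|J|)$. Theorem 5.2 covers the free cells of the removed squares at cost $O(|J|)$, and does the same for the subtowers at open columns.

The other subtowers have total width at most $(1-\varepsilon)|J|$. Repeating in each gives total cost $O(|J|/\varepsilon)$.

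Now drop assumption (7). Write $y(J')$ for the value of $y$ on the slab of $J'$. Descend the tree, accumulating $y(J')/|J'|$ along each path. Whenever the sum exceeds $\varepsilon$, mark the current interval and restart from zero at its children. Counting marks column by column gives
$$\sum_{\text{marked }J'}|J'|\le y(T)/\varepsilon=O(|J|).$$
Cover the marked slabs by Theorem 5.2. The components of the unmarked part of the tree are towers. Summing over columns shows that they satisfy (7). Their roots are $J$ or children of marked intervals, so their total width is $O(|J|)$.

All these towers and their subtowers are independent of the forests, so a union bound again applies. ∎

## 7 Optimality properties

Let $f^*$ be a global minimum. Write $E^*(Q)$ for its energy on the pixels and pairs inside $Q$.

### 7.1 The lists contain a good labeling

The appendix combines Theorem 6.2 with Jones's theorem to prove the next lemma. A *cover* now may also *defer* individual cells, at cost 1 each. All squares in this section are axis-parallel.

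**Lemma 7.1** *Let $Q$ be a dyadic square of cells in the image, with $|Q|\le t_l$. Fix disjoint dyadic subsquares, called obstacles. Suppose each remaining cell has a label $\alpha_u$ and a mass $\mu_u$ such that*

*(a) $d_u(\alpha_u)\le2K\mu_u$;*

*(b) remaining cells that share a side have the same label;*

*(c) in every dyadic $R\subseteq Q$, the sides of the obstacles and the masses of the remaining cells sum to at most $4|R|$.*

*With high probability, the remaining cells have a cover of cost $O(|Q|)$.*

We also need a simple isoperimetric fact. Let $\nu(Q)$ count the discontinuities of $f^*$ inside a square $Q$ of pixels. Call $Q$ *clean* if $\nu(Q)<|Q|/2$. A clean square has a constant row and a constant column, so all its constant rows and columns share a label $\alpha(Q)$.

Each child of a clean square meets one of its constant rows. Hence a clean child has the same label as its parent. It follows that the pixels with $f^*_p\ne\alpha(Q)$ lie in the maximal unclean dyadic subsquares. These have total side at most $2\nu(Q)$. Thus, if $|Q|=\sigma_l$,
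$$\lambda\sigma_l\,e_l\big(I|_Q,\;I'|_{Q+\alpha(Q)}\big)\le2E^*(Q).\tag{8}$$
If $Q$ is unclean, (8) holds with any label.

**Lemma 7.2** *With high probability, every dyadic square $Q\subseteq\mathcal P$ has a labeling from the lists whose energy inside $Q$ is $O(\lambda|Q|+E^*(Q))$, with $|Q|$ measured in pixels.*

PROOF: For a single pixel this follows from step 2. That step is a search with the level 0 witness. By (4) and Lemma 3.1, it lists a label whose intensity difference is at most $1/\theta$ times the smallest.

Assume the claim for sides up to $\sigma_l$. Let $\sigma_l<|Q|\le\sigma_{l+1}$, and put $s=|Q|/\sigma_l$. For a cell $u$, let $\lambda\sigma_l\mu_u$ be the data energy of $f^*$ in $u$, plus $\lambda$ for each discontinuity in $Q$ touching $u$. Then
$$\sum_u\mu_u\le\frac{2E^*(Q)}{\lambda\sigma_l}.$$

Declare each cell with $\mu_u\ge1/4$ an obstacle, and give it mass 1. The other cells are clean, and (8) gives condition (a) with $\alpha_u=\alpha(u)$. Two of them that share a side also share a constant row or column, which gives (b).

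To obtain (c), process the dyadic squares of cells from small to large, adding the masses of their children. If a square $R$ has mass above $2|R|$, declare it an obstacle and reset its mass to $|R|$. No mass exceeds $4|R|$ before resetting. Each reset removes at least $|R|$ mass, so the reset squares have total side at most $4\sum_u\mu_u$.

Apply Lemma 7.1 to $Q$ and to each reset square, using the maximal obstacles strictly inside it. Defer the cells with $\mu_u\ge1/4$. This covers all of $Q$ at cost
$$C=O\Big(s+\sum_u\mu_u\Big).$$

Assign each cell that is not deferred to one piece containing it. Use that piece's label in the cell, except on an optimal family of excused squares in (3). Label the excused squares and the deferred cells by induction.

Since $e_l\le d$, these squares have total side $O(\sigma_lC)$ pixels. They are disjoint, so their energies sum to $O(\lambda\sigma_lC+E^*(Q))$. The remaining data penalties and discontinuities cost $O(\lambda\sigma_lC)$. This proves the claim at the next level, and there are only $O(1)$ levels. ∎

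**Corollary 7.3** *With high probability, some labeling $f^\circ$ from the lists has $E(f^\circ)=O(E(f^*))$.*

PROOF: By (8) and Property 3.3(a), the label of step 3 satisfies $\lambda Ne_L=O(E(f^*))$. Use it outside its excused squares, and apply Lemma 7.2 inside them. ∎

### 7.2 Proof of Theorem 1.1

There are $O(\log^2n)$ networks up to translation. Each forest has $n^{O(\gamma)}$ trees of logarithmic depth, and evaluating a witness takes time $n^{O(\gamma)}$. A pixel lies in $O(1)$ query windows per network. Steps 1–4 therefore take time $n^{1+O(\gamma)}$, and produce lists of size $n^{O(\gamma)}$.

For step 5, start from the constant labeling of step 3. Make $|\mathcal L|\lceil\log^2n\rceil$ optimal expansion moves with independent, uniformly random labels. In an $\alpha$-expansion, hold fixed all pixels that do not list $\alpha$.

The proof of [6, Theorem 6.1] expands each label over its region in a comparison labeling. Applied to $f^\circ$, it shows that the gains of the best moves from any $f$ sum to at least $E(f)-2E(f^\circ)$. So each random move multiplies the expectation of $(E(f)-2E(f^\circ))_+$ by at most $1-1/|\mathcal L|$. This quantity is an integer, and is initially polynomial in $n$. With high probability it ends at zero.

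An $\alpha$-expansion is a minimum cut in a graph whose size is proportional to the number of pixels listing $\alpha$. With high probability each label is drawn $O(\log^2n)$ times. Using [8], step 5 takes time $n^{1+O(\gamma)}$. Taking $\gamma$ to be a small multiple of $\delta$ proves the theorem when $N$ is a power of two.

For other $N$, cover $\mathcal P$ by four corner squares whose side $N'$ is the largest power of two below $N$. Run steps 1, 2 and 4 on each. In step 3, minimize the sum of their four distances.

If $\nu(\mathcal P)<N'/2$, all four squares are clean and meet constant rows of $\mathcal P$, so they have the same label in (8). Otherwise $\lambda N'\le2E(f^*)$, and any label will do. The proof of Corollary 7.3 now applies, since each pixel lies in at most four excused squares. ∎

## 8 Conclusions

For stereo and motion with discontinuity preserving penalties, a constant approximation factor does not require the cost volume. Time $n^{1+\delta}$ suffices for every pair of images and every disparity range.

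We have not tried to optimize $C_\delta$, and make no claim of practical efficiency. It remains open whether a factor near $2c$ is possible in comparable time. The proof also uses the triangle inequality for $\sqrt\rho$, so it does not cover the sampling-insensitive data term of [5].

## Appendix: Covering a region by towers

Call a plane domain *$M$-Lipschitz of radius $R$* if, after translation, it has the form $\{re^{i\phi}:0\le r<R\varrho(\phi)\}$, where $\varrho$ is periodic and $M$-Lipschitz with $1/(1+M)\le\varrho\le1$.

**Theorem A.1 (Jones [15, Theorem 2])** *There is an absolute constant $M$ such that every bounded simply connected plane domain $U$ with boundary of finite length is, up to a set of area zero, a disjoint union of $M$-Lipschitz subdomains $\Omega_j$ with*
$$\sum_j\operatorname{length}(\partial\Omega_j)\le M\operatorname{length}(\partial U).$$

Fix this $M$, taking it large enough that squares are $M$-Lipschitz. Such a domain is a bi-Lipschitz image of a disc under the radial map. It is also star-shaped about every point of a concentric disc of radius $c_0R$. The constants in both statements are absolute.

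**Lemma A.2** *There are absolute constants $M_1,R_0$ and a finite set of frames with the following property. If $\Omega$ is $M$-Lipschitz of radius $R\ge R_0$, then the cells with centers in $\Omega$ form a union of $O(1)$ towers, each of width at most $R/(1+M)$.*

PROOF: Choose finitely many primitive lattice vectors with sufficiently dense directions. Complete each to a frame in which it points upward. To a point $q\in\Omega$, assign a frame whose upward direction is close to the direction from the center to $q$.

Star-shapedness gives absolute constants $c_1,M_1$ such that, in this frame, every $q'\in\Omega$ within distance $c_1R$ of $q$ satisfies
$$q'+\{(i,-j):M_1|i|\le j\le c_1R\}\subseteq\Omega.$$
For $q$ near the center, this holds because the cone lies in the central disc.

Let $b=\Theta(R)$ be a sufficiently small power of two. For each cell center in $\Omega$, take the dyadic square of side $b$ containing it in its frame. Only $O(1)$ squares arise. Given one of them, $J\times[j_1,j_1+b)$, define
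$$\varphi(i)=1+\max_{(i',j')}\big(j'-M_1|i-i'|\big),$$
where the maximum is over its cells with centers in $\Omega$.

The tower with the full tree and base $j_1-M_1b$ is $\{(i,j):i\in J,\ j_1-M_1b\le j<\varphi(i)\}$. It contains those cells. By the cone condition, all its cell centers lie in $\Omega$. ∎

PROOF OF LEMMA 7.1: View cells as unit squares in the plane, and let $Z$ be the union of the boundaries of the obstacles. By (b), the label is constant on each component of $Q\setminus Z$ outside the obstacles. By (c), in any disc of radius $r\ge1$, both the length of $Z$ and the mass of the remaining cells are $O(r)$. Here we also use that only $O(1)$ obstacles of side above $r$ meet the disc.

*One domain.* Let $\Omega\subseteq Q$ be $M$-Lipschitz of radius $R$. Let $Y$ range over the components of $Z\cap\Omega$, and let $r_Y$ be the diameter of $Y$. Call $Y$ *large* if $r_Y\ge1/2$. There are finitely many large components. The others lie within distance $1/2$ of $\partial\Omega$.

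If a closed subset of the plane separates two points, then one of its components does [22, Chapter V]. The same holds in $\Omega$, which is homeomorphic to the plane. Since $\Omega$ is bi-Lipschitz equivalent to a disc, there is an absolute $C_1$ such that $Y$ cannot separate two points farther than $C_1r_Y$ from it. So the points that are this far from every $Y$ lie in a single component of $\Omega\setminus Z$.

If there are no such points, or this component lies in an obstacle, we cover nothing in $\Omega$. Otherwise let $\alpha$ be its label.

Shrink $\Omega$ about its center, removing a layer of width $O(1)$, so that what remains is farther than $C_1+1$ from $\partial\Omega$. If it is too small for Lemma A.2, again cover nothing. Otherwise consider each of its towers in turn.

For each large $Y$, cover the cells whose centers are within $C_1r_Y$ of $Y$ by $O(1)$ dyadic squares of the tower's frame. Each square should have side $\Theta(r_Y)$ and contain one of those cells. Take the maximal squares obtained as holes.

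Whenever a brick is contained in a hole $H$, delete the subtower at that brick's interval. The deleted cells lie within distance $O(|H|)$ of $H$. Discard the holes that no longer meet the tower. Every hole now lies in a brick.

The free cells of the tower have label $\alpha$, so $\kappa_u\le2K\mu_u$. The holes inside a square of side $r$ come from components within distance $O(r)$ of it, and of diameter $O(r)$. Each component yields $O(1)$ holes and has length at least $r_Y$. These holes therefore have total side $O(r)$. The same reasoning applies to the whole tower. Thus the hypotheses of Theorem 6.2 hold with a constant $\Lambda=O(K)$.

We conclude that, for an absolute constant $C_2$, we can cover at cost $O(R)$ every non-obstacle cell that contains a point $q\in\Omega$ with
$$\operatorname{dist}(q,\partial\Omega)\ge C_2,\qquad\operatorname{dist}(q,Y)\ge C_2r_Y\ \text{ for all large }Y.\tag{9}$$

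*Recursion.* In each large $Y$ choose a polygonal arc of length $r_Y/2$. Let $\Delta_Y$ be the open disc of radius $(C_2+1)r_Y$ centered at one end of the arc. Keep only the discs that are maximal under inclusion, with one copy of each.

For a retained disc, let $\Gamma_Y$ be the union of its arc, its boundary circle and one radius. This set is connected and has length $O(r_Y)$.

Let $U$ be a component of $(\Omega\cap\bigcup\Delta_Y)\setminus\bigcup\Gamma_Y$. It lies in one retained disc $\Delta$. By maximality, every $\Gamma_Y$ meets the complement of $\Delta$. So the complement of $\Omega\cap\Delta$ in the sphere, together with all the $\Gamma_Y$, is closed and connected. As $U$ is a component of the complement of this set, it is simply connected.

Apply Theorem A.1 to each $U$. Call the resulting domains the *children* of $\Omega$.

The boundaries of the sets $U$ lie in $\bigcup\Gamma_Y$ and in the part of $\partial\Omega$ inside the closed discs. These have total length $O(\sum r_Y)$, where the sum is over retained discs. In a finite union of arcs, all but countably many points lie on the boundaries of at most two complementary components. Hence the radii of the children sum to $O(\sum r_Y)$.

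*Total cost.* Start from the interior of $Q$, and repeat both constructions in all descendants. Children are disjoint and avoid the arcs retained in their parent. So all retained arcs, throughout the recursion, are disjoint subsets of $Z$.

Each arc has length at least $1/4$, so the recursion has finite depth. The radii of all domains sum to $O(|Q|+\operatorname{length}Z)=O(|Q|)$. This bounds the cost of all the pieces.

Finally, consider the non-obstacle cells that are still uncovered. Almost every point of such a cell lies in some domain $\Omega$ and in none of that domain's discs. By (9), the point is within distance $C_2$ of $\partial\Omega$. These boundary layers have total area $O(|Q|)$. So only $O(|Q|)$ cells are uncovered, and we defer them. ∎
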